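\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A first moment proof of local block recovery in sparse and transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rohe and Qin (2013) showed that a local search along triangles recovers a stochastic block of fixed size from a large sparse graph, even if an adversary draws the rest of the graph. This paper gives a short proof of that theorem and of its degree-corrected version. In the plain model, one count controls the boundary of the block at every threshold. In the degree-corrected model, the Laplacian weights cancel the degrees in the edge probabilities, so one expectation replaces the original concentration bounds and case analysis at the boundary. The error term improves from $O(n^{3\epsilon-1})$ to $O(n^{-1})$.

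Two clauses of the original statements are false in their printed generality. For each we give a counterexample and prove a corrected statement that includes the case treated by the original proof.
\end{abstract}

\maketitle

\section*{Introduction}

A small dense community is full of triangles, while in a sparse network very few triangles straddle its boundary. A search that moves only along edges in triangles should therefore explore the community and then stop. \citet{RQ} made this precise for their algorithm \texttt{LocalTrans}. Their main result, Theorem~3,\footnote{Their abstract refers to this result as Theorem 2. We use the numbers attached to the statements.} covers plain triangle counts, and their Theorem~4 extends it to degree-weighted counts in a degree-corrected model.

The goal of this paper is to derive both theorems from one elementary lemma, using only union bounds and Markov's inequality. The first part treats the plain model and the second part treats the degree-corrected model. The results compare with the printed statements as follows.
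\begin{enumerate}
\item Their Theorem 3 at $cut=1$ is proved as stated, with implied constant $1$.
\item Their Theorem 3 at $cut=2$ is false for some sparse ambient graphs. We prove it for exactly those ambient graphs for which it is true, and give a corrected bound for all others.
\item Their Theorem 4 is proved, with a smaller error, when the in-block probabilities equal $p_{in}$, which is the case their proof treats. It is also proved for arbitrary in-block probabilities when $p_{in}\ge\log 2$. In general the printed threshold can fail. With an adjusted threshold, the printed probability bound holds throughout the model.
\end{enumerate}

\subsection{Preliminaries}
Graphs are undirected and have no self-loops. Let $A$ be the adjacency matrix of a graph on $n+s$ nodes, and let $d_u$ be the degree of node $u$. The \emph{block} $S_*$ is a set of $s\ge3$ nodes.\footnote{Theorem 3 of \citet{RQ} does not require $s\ge 3$, but nothing is lost. For $s=2$ its bounds are vacuous. For $s=1$ only the boundary term arises, and our estimate of that term applies unchanged.} A pair $(i,j)$ with $i\in S_*$ and $j\notin S_*$ is \emph{crossing}.

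The \emph{ambient graph} is the subgraph induced on the $n$ nodes outside $S_*$. For $j\notin S_*$, write $N_j^*$ for its set of ambient neighbors and $d_j^*=|N_j^*|$. Throughout, $\lambda$ is a number such that
\begin{equation}\label{sparse}
\sum_{j\notin S_*} d_j^*\le n\lambda .
\end{equation}
We regard the ambient graph as fixed. A random ambient graph is handled by conditioning on it and averaging the resulting bounds.

\subsection{Previous research}
The closest earlier work falls into three groups.
\begin{enumerate}
\item The models, the algorithm and the recovery theorems are due to \citet{RQ}. So are two ideas used here: common neighbors hold the block together, and a crossing edge in $c$ triangles requires $c+1$ crossing edges. Their proof of Theorem 3 is a union bound over five configurations, two for $cut=1$ and three for $cut=2$. We merge these into one count. The larger saving is in Theorem 4. There they split the weight of a crossing edge into two sums, bound each sum both by a union bound and by a Bernstein-type inequality, and choose between the bounds according to whether $d_j^*<n^\epsilon$. None of these steps is needed here.
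\item Similar rules have since been studied in other models. \citet{SCB} analyze common neighbors in the Stochastic Blockmodel, \citet{TPM} threshold degree-normalized triangle counts, and \citet{GMPS} count triangles in the geometric block model. \citet{GD} analyze the rule $cut=2$ in the planted partition model with small communities, also by a union bound over edges between communities.
\item \citet{HFM} give statistical guarantees for a different kind of local clustering method.
\end{enumerate}
We know of no proof of the two theorems other than the original one.

\section{Local model, algorithm, and results}\label{plain}

\subsection{The local Stochastic Blockmodel}

\begin{definition}[\citealp{RQ}]\label{model}
In the \textbf{local Stochastic Blockmodel}, the edge indicators of the unordered pairs that meet $S_*$ are independent of one another and of the ambient graph. Each pair inside $S_*$ is an edge with probability at least $p_{in}$, and each crossing pair is an edge with probability at most $p_{out}$.
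\end{definition}

\subsection{Local clustering along triangles}
For a symmetric nonnegative matrix $X$ indexed by the nodes, put
\[
T_{uv}=X_{uv}\sum_k X_{uk}X_{kv}.
\]
When $X=A$, this counts the triangles on the edge $(u,v)$. Given $cut>0$, call a pair \emph{retained} if $T_{uv}\ge cut$. The algorithm \texttt{LocalTrans}$(X,i,cut)$ returns the set of nodes that can be reached from the seed $i$ along retained pairs.

We say that the algorithm \emph{succeeds} if it returns $S_*$ from every seed $i\in S_*$, and that it \emph{fails} otherwise. It succeeds if and only if the retained pairs inside $S_*$ connect $S_*$ and no crossing pair is retained.

The second requirement is the only one that involves the ambient graph. To study it, define the \emph{partners} of a crossing pair $(i,j)$ to be the crossing pairs
\[
(k,j)\ \text{ for } k\in S_*\setminus\{i\},
\qquad\text{and}\qquad
(i,k)\ \text{ for } k\in N_j^* .
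\]

\begin{lemma}\label{partner}
A crossing pair $(i,j)$ has $s-1+d_j^*$ partners, distinct from one another and from $(i,j)$. If $\{i,j,k\}$ is a triangle, then $k$ indexes a partner of $(i,j)$, and that partner is an edge.
\end{lemma}

\begin{proof}
The first sentence is clear from the list. For the second, $k$ is a neighbor of $j$ other than $i$, so it lies in $S_*\setminus\{i\}$ or in $N_j^*$. The corresponding partner is a side of the triangle.
\end{proof}

\subsection{Recovery of the block}
Let $W=\sum_{j\notin S_*}\binom{d_j^*}{2}$ be the number of two-stars in the ambient graph.

\begin{theorem}\label{thmA}
Under Definition \ref{model}, for each integer $1\le c\le s-1$, \texttt{LocalTrans} with input $A$ and $cut=c$ fails with probability at most
\begin{equation}\label{boundA}
\binom{s}{2}\binom{s-2}{c-1}(1-p_{in}^2)^{s-1-c}
\;+\;s\,p_{out}^{c+1}\sum_{j\notin S_*}\binom{s-1+d_j^*}{c}.
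\end{equation}
In particular, the failure probability is at most
\begin{enumerate}
\item $\frac12 s^2(1-p_{in}^2)^{s-2}+p_{out}^2\,ns(s+\lambda)$ for $cut=1$;
\item $\frac12 s^3(1-p_{in}^2)^{s-3}+\frac12\,p_{out}^3\,ns(s+\lambda)^2+p_{out}^3\,sW$ for $cut=2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appA}. Part (1) is Theorem 3(1) of \citet{RQ}. Their Theorem 3(2) asserts the failure bound
\begin{equation}\label{printedA}
s^3(1-p_{in}^2)^{s-3}+O\big(p_{out}^3\,ns(s+\lambda)^2\big),
\end{equation}
and part (2) gives this whenever $W=O(n(s+\lambda)^2)$.

Their derivation of \eqref{printedA} charges a factor $\lambda/n$ for each ambient edge, as if those edges were independent with probability at most $\lambda/n$. For such an ambient graph, $E\sum_j d_j^*\le n\lambda$ and $EW\le n\lambda^2/2$, so averaging \eqref{boundA} also gives \eqref{printedA}. An adversary constrained only by \eqref{sparse} can make $W$ much larger, and then the extra term is unavoidable.

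\begin{prop}\label{propA}
Fix any ambient graph and any $s\ge4$. Let $p_{in}=1$, and let every crossing pair have probability $p_{out}=1/(ns)$. Then \texttt{LocalTrans} with input $A$ and $cut=2$ fails with probability at least $p_{out}^3\,sW/12$.
\end{prop}

So, for $s\ge 4$, a family of ambient graphs satisfies \eqref{printedA} for all $p_{in}$ and $p_{out}$ \emph{if and only if} $W=O(n(s+\lambda)^2)$. For example, a star has $\lambda=2$ and $W=\binom{n-1}{2}$. With $s$ fixed, the failure probability in Proposition \ref{propA} is then at least of order $n^{-1}$, whereas \eqref{printedA} asserts $O(n^{-2})$.

\section{The degree-corrected local model}\label{dc}

The second model allows ambient nodes of high degree to attract more edges from the block.

\begin{definition}[\citealp{RQ}]\label{dcmodel}
In the \textbf{local degree-corrected Stochastic Blockmodel}, the ambient graph is fixed and the edge indicators of the unordered pairs that meet $S_*$ are independent. Each pair inside $S_*$ is an edge with probability at least $p_{in}$, and each crossing pair $(i,j)$ is an edge with probability at most $d_j^*/n$.
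\end{definition}

\subsection{The regularized Laplacian}
Fix $\tau>0$. The input to the algorithm is now the regularized Laplacian $L_\tau$ of \citet{CCT}, whose entries are $A_{uv}/\sqrt{(d_u+\tau)(d_v+\tau)}$. Thus
\begin{equation}\label{weights}
T_{uv}=\sum_k\frac{A_{uv}A_{uk}A_{kv}}{(d_u+\tau)(d_v+\tau)(d_k+\tau)}.
\end{equation}
The model multiplies the probability of a crossing edge by $d_j^*$, and the weight divides by at least as much. For every crossing pair,
\begin{equation}\label{cancel}
E\,\frac{A_{ij}}{d_j^*+\tau}\le\frac1n .
\end{equation}
This is why it pays to estimate the mean of $T_{ij}$ instead of its tail. By \eqref{cancel}, nodes of high and low degree can be treated alike.

\subsection{Recovery of the block}
Let $q\ge p_{in}$ be any number such that
\begin{equation}\label{qdef}
1+P(A_{uv}=1)\le e^{q}\qquad\text{for all distinct } u,v\in S_* .
\end{equation}
One may take $q=p_{in}$ if the in-block probabilities equal $p_{in}$. One may always take $q=\max\{p_{in},\log 2\}$.

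\begin{theorem}\label{thmL}
Under Definition \ref{dcmodel}, put $\mu=(s-1)q+\lambda$ and $M=2\mu+\tau$. For every $n$, \texttt{LocalTrans} with input $L_\tau$ and $cut=M^{-3}$ fails with probability at most
\begin{equation}\label{boundL}
\tfrac12 s^2(1-p_{in}^2)^{s-2}
+s\,e^{-(sp_{in}+\lambda)/4}
+\frac{s\lambda(s+\tau)M^3}{\tau^2\,n}.
\end{equation}
If $\epsilon>0$ and $n\ge M^{3/\epsilon}\tau^{-1/\epsilon}$, the bound remains valid with its last term replaced by $n^{3\epsilon-1}$.
\end{theorem}

The proof is in Appendix \ref{appL}. Theorem 4 of \citet{RQ} uses this threshold with $q=p_{in}$, assumes $n\ge3M^{3/\epsilon}\tau^{-1/\epsilon}$, and asserts the failure bound
\begin{equation}\label{printedL}
\tfrac12 s^2(1-p_{in}^2)^{s-2}+s\,e^{-sp_{in}/4+\lambda}+O(n^{3\epsilon-1}).
\end{equation}
Theorem \ref{thmL} gives \eqref{printedL} with implied constant $1$, uniformly in all the parameters. When $s,q,\lambda$ and $\tau$ are fixed, the last term of \eqref{boundL} is $O(n^{-1})$.

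The original proof assumes that the in-block probabilities equal $p_{in}$, and says that it extends to larger ones. But adding edges to the block raises the degrees, and this can lower the weights \eqref{weights}. Some condition such as \eqref{qdef} is therefore necessary.

\begin{prop}\label{propL}
There are fixed $s,p_{in},\lambda,\tau,\epsilon$ for which \eqref{printedL} is below $10^{-20}$ for all large $n$, together with an instance of Definition \ref{dcmodel} for each $n$ on which \texttt{LocalTrans} with input $L_\tau$ and $cut=[2(s-1)p_{in}+2\lambda+\tau]^{-3}$ fails with probability one.
\end{prop}

\section{Discussion}
The proofs show what the algorithm needs from the ambient graph. A crossing pair has $s-1+d_j^*$ partners, so a bound that uses one partner at a time is linear in the ambient degrees and depends only on their average. This accounts for the robustness of both $cut=1$ and the Laplacian rule against an adversary. In these two cases the boundary estimate uses only pairwise independence of the crossing edges. Requiring $c$ triangles gains powers of $p_{out}$ but brings in the $c$th moment of the ambient degrees. Proposition~\ref{propA} shows that, for $c=2$, this dependence belongs to the algorithm itself.

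\appendix

\section{Proofs for Section \ref{plain}}\label{appA}

\subsection{Proof of Theorem \ref{thmA}}
\begin{proof}
\textbf{Inside the block.} Let $G_c$ be the event that every two nodes of $S_*$ have at least $c$ common neighbors in $S_*$. On $G_c$ the block is connected and each of its edges lies in at least $c$ triangles within $S_*$, so all of its edges are retained.

Two nodes of $S_*$ are joined by $s-2$ possible paths of length two within $S_*$. These paths are edge-disjoint, so they are absent independently, each with probability at most $1-p_{in}^2$. If fewer than $c$ are present, then some $s-1-c$ of them are all absent. Hence
\begin{equation}\label{inside}
1-P(G_c)\le\binom s2\binom{s-2}{c-1}(1-p_{in}^2)^{s-1-c}.
\end{equation}

\textbf{Across the boundary.} By Lemma \ref{partner}, a crossing pair $(i,j)$ is retained only if it and some $c$ of its partners are edges. This has probability at most $\binom{s-1+d_j^*}{c}p_{out}^{c+1}$. Summing over the crossing pairs and adding \eqref{inside} proves \eqref{boundA}.

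Part (1) now follows from \eqref{sparse}. Part (2) follows from \eqref{sparse} and the identity
\[
\binom{s-1+d}{2}=\binom{s-1}{2}+(s-1)d+\binom d2 . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{propA}}
\begin{proof}
Choose $i\in S_*$ and an ambient two-star with center $j$ and leaves $k,\ell$. Consider the event that the crossing edges are exactly $(i,j)$, $(i,k)$ and $(i,\ell)$. On this event $T_{ij}\ge2$, so the algorithm fails. Its probability is $p_{out}^3(1-p_{out})^{ns-3}\ge p_{out}^3/4$, because $(1-1/m)^m\ge1/4$ for $m\ge2$. There are $sW$ choices, each event arises from at most three of them, and distinct events are disjoint.
\end{proof}

\section{Proofs for Section \ref{dc}}\label{appL}

\subsection{Proof of Theorem \ref{thmL}}
\begin{proof}
\textbf{Inside the block.} For $i\in S_*$, independence, \eqref{qdef} and \eqref{sparse} give
\[
E\,2^{d_i}=\prod_{k\ne i}\big(1+P(A_{ik}=1)\big)\le e^{(s-1)q+\lambda}=e^{\mu}.
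\]
Apply Markov's inequality, in the manner of \citet{Ch}. Since $\log4-1>3/8$ and $s\ge3$,
\[
P(d_i>2\mu)\le(e/4)^{\mu}\le e^{-3\mu/8}\le e^{-(sp_{in}+\lambda)/4}.
\]
Together with \eqref{inside}, which concerns only pairs inside $S_*$, this shows that $G_1$ holds and $d_i+\tau\le M$ for all $i\in S_*$, except with probability at most the first two terms of \eqref{boundL}. In that case the block is connected, and each of its edges lies in a triangle that contributes at least $M^{-3}$ to \eqref{weights}. So all of its edges are retained.

\textbf{Across the boundary.} Let $(i,j)$ be a crossing pair. In \eqref{weights}, bound each degree from below, by $0$ inside the block and by the ambient degree outside it. Lemma \ref{partner} gives
\[
T_{ij}\le\frac1\tau\cdot\frac{A_{ij}}{d_j^*+\tau}
\Bigg(\sum_{k\in S_*\setminus\{i\}}\frac{A_{kj}}{\tau}
+\sum_{k\in N_j^*}\frac{A_{ik}}{d_k^*+\tau}\Bigg).
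\]
The bracket involves only partners of $(i,j)$, so it is independent of $A_{ij}$. By \eqref{cancel},
\[
E\,T_{ij}\le\frac1{\tau n}\Big(\frac{s\,d_j^*}{\tau n}+\frac{d_j^*}{n}\Big)
=\frac{(s+\tau)\,d_j^*}{\tau^2n^2}.
\]
By Markov's inequality and \eqref{sparse}, some crossing pair is retained with probability at most
\[
M^3\sum_{i\in S_*}\sum_{j\notin S_*}E\,T_{ij}\le\frac{s\lambda(s+\tau)M^3}{\tau^2n}.
\]
This proves \eqref{boundL}.

\textbf{The form with $\epsilon$.} We may assume that the first term of \eqref{boundL} is less than one. Then $1-(s-2)p_{in}^2\le(1-p_{in}^2)^{s-2}<2/s^2<1/2$, and so
\[
M^2\ge4(s-1)^2p_{in}^2\ge4s(s-2)p_{in}^2>2s .
\]
Also $\lambda,\tau\le M\le M^2/2$. Thus $s\lambda(s+\tau)\le M^5$, and the last term of \eqref{boundL} is at most
\[
\frac{M^8}{\tau^2n}\le\frac1n\Big(\frac{M^3}{\tau}\Big)^3\le n^{3\epsilon-1}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{propL}}
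\begin{proof}
Take $s=10^8$, $p_{in}=10^{-3}$, $\lambda=0$, $\tau=1$ and $\epsilon=1/4$. The first two terms of \eqref{printedL} sum to at most $10^{16}e^{-99}+10^8e^{-25000}<10^{-21}$, and the third tends to zero.

Let $S_*$ be a clique with probability one, and let there be no other edges. This satisfies Definition \ref{dcmodel}. Every edge has weight $(s-2)/s^3<10^{-16}$, while $cut>(2.1\times10^5)^{-3}>10^{-16}$. No pair is retained, so the algorithm returns only its seed.
\end{proof}

\end{document}
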